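# Competing With Every Planar Triangulation in Nearly Quadratic Time: Oracle Inequalities for Generalized Geoadditive Models With Bounded Concurvity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Spline methods for spatial data require a triangulation for the spatial effect and knots for each covariate, and a search over these choices is combinatorial. We show that the accuracy of the best choice can be attained without the search. For generalized geoadditive models, we construct an estimator whose expected quasi-likelihood risk is at most that of any bounded additive spline of a given degree with $N$ pieces, plus $CN(\log n)/n$. The leading constant is one, the triangles may have any shape, and the knots may lie anywhere. The order of the remainder cannot be improved in general. The estimator runs in polynomial time in every fixed spatial dimension. In the plane, a second version, with $\log n$ replaced by $(\log n)^5$, needs an expected $n^2$ arithmetic operations up to logarithmic factors. We assume iid data, a bounded predictor and conditional variance, a strongly concave quasi-likelihood, and bounded concurvity, all with known bounds. The distribution of the locations is arbitrary, and the domain need not be known. The estimator aggregates local polynomial fits and is not itself a spline.

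**KEYWORDS:** Bivariate splines; Free knots; Oracle inequality; Quasi-likelihood; Range searching; Triangulation.

## 1. Introduction

Counts and binary outcomes recorded over a geographical region are often analyzed by adding a surface to a generalized additive model. Yu, Wang, Wang, Liu, and Yang (2019) studied this generalized geoadditive model (GGAM) on complex domains. They fitted the covariate effects by univariate splines and the surface by penalized splines over a triangulation (Lai and Wang 2013). Their theory concerns a quasi-uniform mesh specified in advance, and they give rules of thumb for the numbers of knots and triangles. Their analysis of traffic crashes around Tampa Bay uses 1869 triangles for 1761 observations. One would like to know whether the data can deliver, at a feasible cost, the accuracy of the best possible mesh and knots.

Three difficulties arise. First, good meshes need not be regular. A surface that alternates between two values over $N$ parallel strips of equal width is represented on $2N$ thin triangles, but it needs order $N^2$ triangles with angles bounded below. Second, optimizing a mesh is hard: finding the smallest piecewise linear surface that fits given points within a tolerance is NP-hard (Agarwal and Suri 1998). Third, the components interact, so the mesh and the knot sequences cannot be chosen separately.

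Earlier work follows two approaches. The first searches a rich family of meshes. Penalized model selection gives oracle inequalities when a global minimizer is available (Barron, Birgé, and Massart 1999). See Stone and Huang (2002) for free knots and Demaret et al. (2013) for triangulations. Hansen, Kooperberg, and Sardy (1998) search triangulations stepwise. Recently, Pyeon, Lim, and Jeong (2026) obtained near-oracle rates for a Bayesian procedure, relative to triangulations with bounds on angles and edge lengths. We know of no polynomial running-time bound that accompanies these guarantees.

The second approach restricts the partitions so that computation is tractable. Examples are dyadic CART and wedgelets (Donoho 1997, 1999) and optimal decision trees (Chatterjee and Goswami 2021). Closest to our method, Chatterjee and Goswami (2023) aggregate sequential polynomial fits over dyadic rectangles and obtain local oracle bounds for rectangular partitions of a lattice. For a single planar surface, the approximation algorithm of Agarwal and Suri (1998) suggests a route through dynamic programming, at a cost of high polynomial degree. In three dimensions, however, recursive splitting can require quadratically many pieces (Paterson and Yao 1990). Kur and Putterman (2022) use simplices to obtain a polynomial-time estimator when the regression function is convex.

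In this article we obtain the guarantee sought by the first approach at polynomial cost. Under the assumptions in Appendix A, one estimator competes with all triangulations and all knot sequences at once, with leading constant one. For locations in $\mathbb R^D$, a version with additional logarithmic factors in the remainder costs about $n^D$ operations. To our knowledge, this is the first polynomial-time guarantee of this kind for geoadditive models, and the first in nearly quadratic time even for a single planar surface. We also prove a local bound that controls leakage across boundaries (Ramsay 2002) without being given the boundaries.

The construction draws on three existing ideas:

- the canonical subsets of simplex range searching (Chazelle, Sharir, and Welzl 1992; Matoušek 1993);
- aggregation of forecasters that are active only on part of the space (Freund et al. 1997);
- online boosting (Beygelzimer et al. 2015), used here with an averaged proximal step like that of Allen-Zhu et al. (2017).

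The link between them is the following observation. A forecaster can be nearly as good as every bounded polynomial on every triangle simultaneously. These guarantees add over any triangulation, so the best triangulation never has to be found.

Section 2 describes the estimator and states the oracle inequality. Section 3 treats local risk and unknown domains. Section 4 gives the computational cost, and Section 5 concludes. Assumptions are collected in Appendix A and proofs in Appendix B.

## 2. Methodology

### 2.1. Model Setup

We observe $n\ge 9$ independent copies of $(\mathbf Z,Y)$, where $\mathbf Z=(Z_0,\ldots,Z_p)$. Here $Z_0=\mathbf S\in\mathbb R^D$, $D\ge2$, is the location, and $Z_k=X_k\in\mathbb R$, $1\le k\le p$, are covariates. The case $p=0$ is allowed. Let $\mu(\mathbf z)=\mathrm E(Y\mid\mathbf Z=\mathbf z)$, and let $\eta_0=g\circ\mu$ for a link function $g$. The GGAM states that

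$$
\eta_0(\mathbf Z)=\alpha_0(\mathbf S)+\sum_{k=1}^p\beta_{0k}(X_k),\qquad \mathrm E\beta_{0k}(X_k)=0, \tag{1}
$$

with square-integrable components. Our main inequality does not require (1) to hold.

Let $\ell$ be a quasi-likelihood, with $\partial\ell(\vartheta,y)/\partial\vartheta=(y-\vartheta)/V(\vartheta)$, and put $q_j(u,y)=\partial^j\ell\{g^{-1}(u),y\}/\partial u^j$. The risk of a predictor $\eta$ is the expected quasi-likelihood that it loses:

$$
\mathcal R(\eta)=-\mathrm E\int_{\eta_0(\mathbf Z)}^{\eta(\mathbf Z)}q_1\{u,\mu(\mathbf Z)\}\,du .
$$

We write $\|\cdot\|$ for the $L_2$ norm under the law of $\mathbf Z$. For least squares, $\mathcal R(\eta)=\|\eta-\eta_0\|^2/2$.

The constants $B,G,c_1,c_2,\kappa$ are those of Appendix A, and $[u]$ denotes the truncation of $u$ to $[-B,B]$.

### 2.2. Spline Approximation

Fix a degree $d\ge0$ and an integer $J\ge2$. A *cell* is an intersection of $J$ halfspaces, each open or closed, with repetitions allowed. A function of $Z_k$ has $N_k$ *pieces* if there are $N_k$ disjoint cells, of total probability one, on each of which it is a polynomial of degree at most $d$.

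Let $\mathcal G(N)$ consist of all $\eta=\alpha(\mathbf S)+\sum_k\beta_k(X_k)$ such that:

- the components have at most $N$ pieces in total;
- $\mathrm E\beta_k(X_k)=0$ for each $k$;
- each component, and $\eta$ itself, is almost surely bounded in absolute value by $B$.

This definition covers splines of any smoothness on any knots and any triangulation. If no hyperplane carries mass under the law of $\mathbf S$, take $J=D+1$ and use the open simplices as cells.

Otherwise take $J=D+2$ and use the relatively open faces, of which there are fewer than $2^{D+1}$ per simplex. Each face is a cell: in barycentric coordinates, the face with vertex set $I$ is given by $b_i>0$ for $i\in I$, $b_i\ge0$ for $i\notin I$, and $\sum_{i\notin I}b_i\le0$. Thus $J=4$ always suffices in the plane.

### 2.3. Aggregated Quasi-Likelihood Estimators

Split the data into three subsamples of size $m=\lfloor n/3\rfloor$. The first is used to build a dictionary of regions for each component. Denote the second by $(\mathbf Z_t,Y_t)$ and the design points of the third by $\mathbf Z'_t$, $t=1,\ldots,m$.

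#### 2.3.1. Dictionaries of Regions

Fix a component, and let $e\in\{1,D\}$ be its dimension. For $A\subseteq\mathbb R^e$, let $\nu(A)$ count the values of this component in the first subsample that fall in $A$. For $z,u\in\mathbb R^e$, put

$$
\lambda_z(u)=z_e-u_e-\sum_{i<e}u_iz_i .
$$

Each $u$ indexes two halfspaces $H^\pm(u)=\{z:\pm\lambda_z(u)>0\}$. Each $z$ indexes a hyperplane $z^*=\{u:\lambda_z(u)=0\}$. A full-dimensional simplex $\sigma$ in $u$-space, possibly unbounded, partitions $z$-space into three sets:

$$
I^\pm(\sigma)=\{z:\pm\lambda_z>0\text{ on }\operatorname{int}\sigma\},\qquad
K(\sigma)=\{z:z^*\text{ meets }\operatorname{int}\sigma\}.
$$

We use the following theorem of Chazelle (1993); see also Matoušek (1993). Repeated hyperplanes and other degeneracies are handled by the usual symbolic perturbation.

**Hierarchical cuttings.** *There are constants $\rho>1$ and $C$, depending only on $e$, with the following property. Given $\nu\ge2$ hyperplanes in $\mathbb R^e$, let $\rho^{l^*-1}<\nu\le\rho^{l^*}$. In $O(\nu^e\log\nu)$ operations one can compute subdivisions $\Xi_0=\{\mathbb R^e\},\Xi_1,\ldots,\Xi_{l^*}$ of $\mathbb R^e$ into possibly unbounded simplices. The subdivision $\Xi_l$ has at most $C\rho^{le}$ simplices, and the interior of each meets at most $\nu/\rho^l$ of the hyperplanes. Each simplex of $\Xi_{l-1}$ is the union of at most $C$ simplices of $\Xi_l$, called its children.*

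Define *regions* recursively. The only region of depth zero is $\mathbb R^e$. For a region $A$ of depth $i<J$, build the hierarchy for the hyperplanes of its $\nu(A)$ sample points. If $\nu(A)\le1$, use $\Xi_0$ alone. For every simplex $\sigma$ with parent $\sigma'$, the two sets

$$
A\cap K(\sigma')\cap I^\pm(\sigma)
$$

are regions of depth $i+1$. We call the sets $A\cap K(\sigma)$ *undecided sets*.

The *compact dictionary* consists of the regions of depth $J$. The *full dictionary* consists of all intersections of $J$ sets $I^\pm(\sigma)$, where each $\sigma$ belongs to the last subdivision of the hierarchy for $A=\mathbb R^e$. Put

$$
\Lambda_n=\begin{cases}\log n&\text{for the full dictionaries},\\ (\log n)^{J+1}&\text{for the compact dictionaries.}\end{cases}
$$

#### 2.3.2. A Sequential Smoother

The smoother takes a dictionary $\mathcal A$, a constant $\omega\ge B^2$, and a stream of points and working responses $(W_t,U_t)$. Let $\phi(z)$ be the vector of the $d^*$ monomials of degree at most $d$. Each $A\in\mathcal A$ stores a matrix $\Sigma_A$ and a vector $b_A$, both initially zero, and a weight $w_A$, initially one.

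Before observing $(W_t,U_t)$, the smoother defines

$$
\tilde h_A(z)=\phi(z)^\top\{\Sigma_A+\phi(z)\phi(z)^\top\}^{+}b_A,\qquad
h_A=[\tilde h_A],\qquad
h_t(z)=\frac{\sum_{A\ni z}w_Ah_A(z)}{\sum_{A\ni z}w_A}. \tag{2}
$$

Here $+$ denotes the Moore–Penrose inverse, and $h_t(z)=0$ if no $A$ contains $z$.

It then updates the sets $A$ that contain $W_t$. Put

$$
\theta=\frac1{6\omega},\qquad \delta_A=h_A(W_t)-h_t(W_t),\qquad x_A=\theta\{U_t-h_t(W_t)\}\delta_A .
$$

Let $U_{tA}$ equal $\min(U_t,B)$ if $\tilde h_A(W_t)>B$, equal $\max(U_t,-B)$ if $\tilde h_A(W_t)<-B$, and equal $U_t$ otherwise. The updates are

$$
w_A\leftarrow w_A(1+x_A+x_A^2-\theta^2\omega\delta_A^2),\qquad
\Sigma_A\leftarrow\Sigma_A+\phi(W_t)\phi(W_t)^\top,\qquad
b_A\leftarrow b_A+U_{tA}\phi(W_t).
$$

The local fit is the forecaster of Vovk (2001) and Azoury and Warmuth (2001), without regularization as in Gaillard et al. (2019). Its affine invariance is what permits arbitrarily thin triangles. The weight update modifies that of Cesa-Bianchi, Mansour, and Stoltz (2007) by a quadratic term, in the spirit of Catoni (2012), so that second moments suffice.

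#### 2.3.3. Combining the Components

Define

$$
a=\frac{c_1}{\kappa+p+2},\qquad \gamma=\frac{a}{c_2(p+2)},\qquad r_n=\lceil\gamma^{-1}\log n\rceil,\qquad \omega=\frac{\{G+(p+3)B\}^2}{a^2},
$$

and let $\psi(u,y)=-q_1([u],y)+u-[u]$. For a tuple $f=(f_0,\ldots,f_p)$, write $f_+(\mathbf z)=\sum_kf_k(z_k)$.

Run one smoother for each component $k=0,\ldots,p$ and each stage $r=1,\ldots,r_n$. Let $h_k^{t,r}$ be its function (2) at time $t$, and set

$$
f^{t,0}=0,\qquad f^{t,r}=(1-\gamma)f^{t,r-1}+\gamma h^{t,r}. \tag{3}
$$

At time $t$, smoother $(k,r)$ receives the point $Z_{tk}$ and the working response

$$
U_k^{t,r}=f_k^{t,r-1}(Z_{tk})-\frac1a\Big(\psi\{f_+^{t,r-1}(\mathbf Z_t),Y_t\}+1(k\ge1)f_k^{t,r-1}(Z'_{tk})\Big). \tag{4}
$$

The last term in (4) serves to center the covariate effects. The estimators are

$$
(\widehat\alpha,\widehat\beta_1,\ldots,\widehat\beta_p)=\widehat f=\frac1m\sum_{t=1}^mf^{t,r_n},\qquad \widehat\eta=[\widehat f_+].
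$$

**Theorem 1.** *Under Assumptions (A1)–(A3) in Appendix A,*

$$
\mathrm E\mathcal R(\widehat\eta)\le\mathcal O_n:=\inf_{N\ge1}\ \inf_{\eta\in\mathcal G(N)}\left\{\mathcal R(\eta)+C_0\kappa(p+1)^3\frac{N\Lambda_n}{n}\right\},
$$

*where $C_0$ depends only on $B,G,c_1,c_2,D,d,J$. If model (1) also holds, then*

$$
\mathrm E\Big\{\|\widehat\alpha-\alpha_0\|^2+\sum_{k=1}^p\|\widehat\beta_k-\beta_{0k}\|^2\Big\}\le\frac{2\mathcal O_n}{a}.
$$

No angle, edge length, knot spacing, or marginal density enters these bounds. A standard argument shows that the remainder for the full dictionaries has the right order, even if computation is unrestricted.

**Proposition 1.** *Let $p=0$, let $\mathbf S$ be uniform on $[0,1]^D$, and let $Y=\eta_0(\mathbf S)+\varepsilon$ with independent standard normal noise. Fix $\delta\in(0,1)$. There is $c>0$ such that, for large $n$ and $3\le N\le n^{1-\delta}$, every estimator $\tilde\eta$ satisfies*

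$$
\sup_{\eta_0\in\mathcal G(N)}\mathrm E\|\tilde\eta-\eta_0\|^2\ge c\,\frac{N\log n}{n}.
$$

## 3. Local Risk and Unknown Domains

A small global risk does not rule out a poor fit on a peninsula whose neighbor across the water has very different values. We therefore bound the error on subregions. For $\Gamma\subseteq\mathbb R^D$, write $\|f\|_\Gamma^2=\mathrm E\{1(\mathbf S\in\Gamma)f^2\}$.

**Theorem 2.** *Suppose that model (1) and Assumptions (A1)–(A4) hold. Let $\Gamma$ be any union of $N_\Gamma$ disjoint cells. Let $\alpha$ be a polynomial of degree at most $d$ on each of them, with $|\alpha|\le B$ on $\Gamma$. Then*

$$
\mathrm E\|\widehat\alpha-\alpha_0\|_\Gamma^2\le C\left\{\|\alpha-\alpha_0\|_\Gamma^2+\frac{N_\Gamma\Lambda_n}{n}+1(p\ge1)\,\mathrm P(\mathbf S\in\Gamma)\,\mathcal O_n\right\},
$$

*where $C$ depends only on $p,D,d,J$ and the constants in the assumptions.*

The first two terms describe a fit on $\Gamma$ alone, with a mesh chosen for $\Gamma$. The surface outside $\Gamma$ enters the bound only through the last term, which is the cost of estimating the common covariate effects.

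For explicit rates, let $\Omega$ be an open subset of the unit square whose boundary consists of $v$ segments of total length $L$, meeting only at endpoints. Holes, islands, and slits are allowed.

**Corollary 1.** *Let $D=2$ and $J=4$. Suppose that model (1) and Assumptions (A1)–(A3) hold, with $\mathbf S\in\Omega$ and $X_k\in[0,1]$. Suppose that the components and their sum are bounded by $B/2$. Let $\alpha_0$ have continuous derivatives of order $s$ on $\Omega$, and let each $\beta_{0k}$ have a continuous derivative of order $s'$, all bounded by $B_1$, where $1\le s,s'\le d+1$. With $\epsilon=\Lambda_n/n$, both errors in Theorem 1 are at most*

$$
C\left\{\epsilon^{2s'/(2s'+1)}+\epsilon^{s/(s+1)}+(L\epsilon)^{2s/(2s+1)}+v\epsilon\right\},
$$

*where $C$ depends only on $p,d,B_1$ and the constants in the assumptions.*

The estimator uses none of $\Omega$, $s$, and $s'$. The surface may jump across a slit of zero width.

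## 4. Implementation

### 4.1. Computational Cost

We count exact arithmetic operations and comparisons.

**Theorem 3.** *For iid data and the compact dictionaries, the expected cost of fitting the estimator is at most*

$$
C\kappa(p+1)^3n^D(\log n)^{J+2}.
$$

*The expected cost of evaluating it at an independent copy of $\mathbf Z$ is at most*

$$
C\kappa(p+1)^3n^{D-1}(\log n)^{J+3}.
$$

*For the full dictionaries, both costs are at most $C\kappa(p+1)^3n^{DJ+1}\log n$. The constant depends only on $c_1,c_2,D,d,J$.*

In the plane, fitting the compact version and predicting at $n$ new design points therefore take $n^2$ operations on average, up to logarithmic factors.

### 4.2. Choice of Constants

The procedure needs the bounds in (A1)–(A3), but no mesh, knots, or roughness penalty. If $\kappa$ is unknown, using $\kappa=\log n$ is valid for all large $n$ and costs one further logarithm. If (A3) fails altogether, the first inequality of Theorem 1 still holds with the additional term $2a(p+1)B^2$; see the end of Section B.3.

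Curved cells require no new argument. Replace $\mathbf S$ by its vector of monomials up to a fixed degree. Cells bounded by algebraic curves then become cells in our sense, in a higher dimension $D$.

## 5. Concluding Remarks

Under bounded concurvity and the other conditions in Appendix A, the risk of the best triangulation and knots can be matched in polynomial time, up to a remainder of optimal order. This is compatible with the hardness of mesh optimization because the estimator does not return a mesh.

Our bounds hold in expectation, and we have not studied numerical performance. We do not know whether the exponent $D$ in Theorem 3 is optimal, or whether a remainder of order $N\Lambda_n/n$ is attainable in polynomial time without (A3). Extending the confidence bands of Yu et al. (2019) to this estimator also remains open.

## Appendix A: Regularity Assumptions

**(A1)** The observations are iid. Almost surely, $|\eta_0(\mathbf Z)|\le B$ and $\mathrm E\{q_1(u,Y)^2\mid\mathbf Z\}\le G^2$ for all $|u|\le B$.

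**(A2)** The function $q_1$ is continuously differentiable in $u\in[-B,B]$. There are constants $0<c_1\le1\le c_2$ such that $c_1\le-q_2(u,y)\le c_2$ for $|u|\le B$ and $y\in g^{-1}([-B,B])$.

**(A3)** There is $\kappa\ge1$ such that, for all square-integrable $f_0,\ldots,f_p$,

$$
\sum_{k=0}^p\operatorname{var}f_k(Z_k)\le\kappa\operatorname{var}\Big\{\sum_{k=0}^pf_k(Z_k)\Big\}.
$$

**(A4)** There is $\kappa'$ such that the conditional law of $(X_1,\ldots,X_p)$ given $\mathbf S$ is almost surely at most $\kappa'$ times its marginal law.

The moment condition in (A1) holds when the conditional variance of $Y$ is bounded. Assumption (A2) covers least squares, logistic and probit regression, and the log-link Poisson and negative binomial models with a given dispersion.

Assumption (A3) is the usual bound on concurvity; compare Stone (1985). It holds with $\kappa=1$ if $p=0$. Suppose that $\mathbf Z$ has a density between $c_f$ and $C_f$ relative to some product probability measure, as in Yu et al. (2019). Comparing variances under the two measures then gives (A3) with $\kappa=C_f/c_f$. Such a density also satisfies (A4), which is used only in Theorem 2.

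## Appendix B: Proofs

The constant $C$ may change from line to line.

### B.1. Properties of the Dictionaries

Fix a component with law $P$ on $\mathbb R^e$. Let $\mathcal N$ be the list of all regions and undecided sets.

**Lemma 1.**

(i) $\sum_{A\in\mathcal N}\{1+\nu(A)\}^e\le Cm^e(\log m)^J$, *and either dictionary has at most $n^C$ members.*

(ii) *With probability at least $1-m^{-2}$, we have $P(A)\le C\{\nu(A)+\log m\}/m$ for all $A\in\mathcal N$.*

(iii) *On the event in (ii), every cell contains a family of at most $C\Lambda_n/\log n$ disjoint members of the dictionary that covers it up to a set of probability $C\Lambda_n/n$.*

*Proof.* (i) Consider a region with $\nu\ge2$ points. Level $l$ of its hierarchy creates at most $C\rho^{le}$ regions and undecided sets, each with at most $\nu/\rho^{l-1}$ points. Since $\rho^{l-1}<\nu$, this level contributes at most $C\nu^e$ to the sum. There are $O(\log m)$ levels, and induction on the depth gives the bound. The full dictionary has $O(m^{eJ})$ members.

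(ii) Since $\lambda_z$ is affine and nonconstant, $z\in I^\pm(\sigma)$ exactly when $\pm\lambda_z\ge0$ on $\sigma$. The simplex is generated by a bounded number of points and rays, and $\lambda_z(u)$ is affine in $z$. Thus every member of $\mathcal N$ is a Boolean combination of a bounded number of halfspaces.

Such sets form a fixed Vapnik–Chervonenkis class. Let $\mathsf S$ be its shatter function, which grows polynomially. The relative deviation inequality (Boucheron, Bousquet, and Lugosi 2005, Theorem 5.1) implies that, with probability at least $1-\delta$, every set in the class satisfies

$$
P(A)\le \frac{2\nu(A)}m+\frac{5\{\log\mathsf S(2m)+\log(4/\delta)\}}m.
$$

Take $\delta=m^{-2}$.

(iii) Call $H^\pm(u)$ generic if $u$ avoids the boundaries of all simplices in the construction. For a region $A$ of depth less than $J$, let $\sigma_0\supseteq\cdots\supseteq\sigma_{l^*}$ be the simplices of its hierarchy that contain $u$. The sets $K(\sigma_l)$ decrease from $K(\sigma_0)=\mathbb R^e$. Classifying each point by the first of these sets that omits it gives

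$$
\{A\cap H^\pm(u)\}\setminus K(\sigma_{l^*})=\bigsqcup_{l=1}^{l^*}A\cap K(\sigma_{l-1})\cap I^\pm(\sigma_l).
$$

The undecided set $A\cap K(\sigma_{l^*})$ has at most one sample point. By (ii), its probability is at most $C(\log m)/m$.

Apply this identity successively to $J$ generic halfspaces. Their intersection contains $O(\log^Jm)$ disjoint regions of depth $J$, and the rest of it lies in $O(\log^{J-1}m)$ such undecided sets. This proves the claim for generic cells and the compact dictionary.

For the full dictionary, use the hierarchy of $\mathbb R^e$. Replace each $H^\pm(u)$ by its subset $I^\pm(\sigma_{l^*})$, and intersect. The rest of the cell lies in $J$ undecided sets with at most one sample point each.

Finally, the indicator of any halfspace is a pointwise limit of indicators of generic halfspaces. To see this, shift its boundary by $\varepsilon$, outward if it is closed and inward if it is open, and then perturb its coefficients by $O(\varepsilon^2)$. Only finitely many decompositions are possible, so one of them occurs along a sequence $\varepsilon\to0$. That decomposition is valid for the limiting cell. ∎

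### B.2. Properties of the Smoother

Fix the dictionary. Let $(W_t,U_t)$ be adapted to a filtration $(\mathcal F_t)$. Suppose that $W_t$ has law $P$ and is independent of $\mathcal F_{t-1}$, and that

$$
\mathrm E\{(|U_t|+B)^2\mid\mathcal F_{t-1},W_t\}\le\omega. \tag{B.1}
$$

For a set $A$ and a function $\pi$, define

$$
\operatorname{Reg}(A,\pi)=\mathrm E\sum_{t=1}^m1(W_t\in A)\Big(\{U_t-h_t(W_t)\}^2-\{U_t-\pi(W_t)\}^2\Big).
$$

**Lemma 2.** *Suppose that the event in Lemma 1(ii) holds. For every cell $\tau$ and every polynomial $\pi$ of degree at most $d$ with $|\pi|\le B$ almost surely on $\tau$,*

$$
\operatorname{Reg}(\tau,\pi)\le C\omega\Lambda_n.
$$

*Proof.* Fix $A\in\mathcal A$ with $A\subseteq\tau$. In Steps 1 and 2, functions at time $t$ are evaluated at $W_t$.

*Step 1: comparison of $h_t$ with $h_A$.* Put $s_A=\theta^2\omega\delta_A^2$. Since $|\delta_A|\le2B$ and $\omega\ge B^2$, we have $s_A\le1/9$. Also $1+x+x^2\ge3/4$ for all $x$, so the weights stay positive.

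Let $\mathrm E_t$ denote expectation given $(\mathcal F_{t-1},W_t)$. By (2), $\sum_{A'\ni W_t}w_{A'}x_{A'}=0$. By (B.1), $\mathrm E_tx_{A'}^2\le s_{A'}$. Hence the total weight is a supermartingale. By Jensen's inequality, the final weight of $A$ satisfies $\mathrm E\log w_A\le\log|\mathcal A|$.

For all real $x$, we have $\log(1+x+x^2)\ge x-x^2$. For $x\ge-1/2$ this follows from $\log(1+x)\ge x-x^2$. For $x<-1/2$ it follows from $\log(3/4)>-3/4\ge x-x^2$. In addition, $\log(1-4s_A/3)\ge-2s_A$. Thus, on $\{W_t\in A\}$,

$$
\begin{aligned}
\mathrm E_t\log(1+x_A+x_A^2-s_A)&\ge\mathrm E_tx_A-3s_A\\
&=\frac\theta2\,\mathrm E_t\{2(U_t-h_t)\delta_A-\delta_A^2\}\\
&=\frac\theta2\,\mathrm E_t\{(U_t-h_t)^2-(U_t-h_A)^2\}.
\end{aligned}
$$

Summing over $t$ gives

$$
\mathrm E\sum_t1(W_t\in A)\{(U_t-h_t)^2-(U_t-h_A)^2\}\le12\omega\log|\mathcal A|. \tag{B.2}
$$

*Step 2: comparison of $h_A$ with $\pi$.* Whenever $|\pi|\le B$,

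$$
(U_t-h_A)^2-(U_t-\pi)^2\le(U_{tA}-\tilde h_A)^2-(U_{tA}-\pi)^2. \tag{B.3}
$$

There is equality if $|\tilde h_A|\le B$. Suppose that $\tilde h_A>B$. If $U_t\le B$, then $U_{tA}=U_t$ and truncation reduces the error. If $U_t>B$, the left side is at most $-(B-\pi)^2$, and the right side is at least this number. The case $\tilde h_A<-B$ is symmetric.

Let $\phi_t=1(W_t\in A)\phi(W_t)$, and let $\Sigma_t,b_t$ be the values of $\Sigma_A,b_A$ after time $t$. Put

$$
M_t=b_t^\top\Sigma_t^+b_t=\max_w\,(2w^\top b_t-w^\top\Sigma_tw),\qquad v_t=\phi_t^\top\Sigma_t^+\phi_t .
$$

Suppose that $W_t\in A$. Taking $w=\Sigma_t^+b_{t-1}$ in the formula for $M_{t-1}$ gives $M_{t-1}\ge b_{t-1}^\top\Sigma_t^+b_{t-1}+\tilde h_A^2$. Expanding $M_t$ then yields

$$
M_t-M_{t-1}\le2U_{tA}\tilde h_A-\tilde h_A^2+U_{tA}^2v_t .
$$

The least squares residual sum on $A$ is $\sum_t1(W_t\in A)U_{tA}^2-M_m$. Consequently, the sum of the right side of (B.3) over the visits to $A$ is at most the sum of $U_{tA}^2v_t$ over those visits.

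The leverages $\phi_i^\top\Sigma_t^+\phi_i$, $i\le t$, are exchangeable and sum to at most $d^*$. Hence $\mathrm Ev_t\le d^*/t$, an argument also used by Forster and Warmuth (2002). Moreover, $|U_{tA}|\le|U_t|$, and $v_t$ is determined by $W_1,\ldots,W_t$. By (B.1),

$$
\mathrm E\sum_t1(W_t\in A)\{(U_t-h_A)^2-(U_t-\pi)^2\}\le\omega d^*(1+\log m). \tag{B.4}
$$

*Step 3: assembling the cell.* Inequalities (B.2) and (B.4) give $\operatorname{Reg}(A,\pi)\le C\omega\log n$. Sum this over the disjoint sets in Lemma 1(iii). By (B.1), the uncovered part of $\tau$ contributes at most $m\omega\cdot C\Lambda_n/n$. ∎

### B.3. Proof of Theorem 1

*Step 1: a strongly convex criterion.* The function $q_1$ is affine in $y$. Therefore

$$
\bar\psi(u,\mathbf z):=\mathrm E\{\psi(u,Y)\mid\mathbf Z=\mathbf z\}=\psi\{u,\mu(\mathbf z)\}.
$$

As a function of $u\in\mathbb R$, it vanishes at $\eta_0(\mathbf z)$ and has slopes in $[c_1,c_2]$. For square-integrable tuples, define

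$$
F(f)=\mathrm E\int_{\eta_0(\mathbf Z)}^{f_+(\mathbf Z)}\bar\psi(u,\mathbf Z)\,du+\frac12\sum_{k=1}^p(\mathrm Ef_k)^2,\qquad \|f\|_\oplus^2=\sum_{k=0}^p\|f_k\|^2 .
$$

For a random tuple, these expectations are over an independent copy of $\mathbf Z$. Since $|\eta_0|\le B$, we have $0\le\mathcal R([f_+])\le F(f)$. Also $F(0)\le c_2B^2/2$.

Write $F'(f)$ for the derivative of $F$. We claim that

$$
\frac a2\|\Delta\|_\oplus^2\le F(f+\Delta)-F(f)-F'(f)\Delta\le\frac{a}{2\gamma}\|\Delta\|_\oplus^2. \tag{B.5}
$$

Let $\bar\Delta_k=\mathrm E\Delta_k$. Twice the middle expression lies between $c_1\|\Delta_+\|^2+\sum_{k\ge1}\bar\Delta_k^2$ and the same quantity with $c_2$ in place of $c_1$. The upper bound follows from the Cauchy–Schwarz inequality, since $a/\gamma=c_2(p+2)$. For the lower bound, apply (A3) to the variances and treat the means by

$$
\sum_{k\ge0}\bar\Delta_k^2\le(p+2)\Big\{(\mathrm E\Delta_+)^2+\sum_{k\ge1}\bar\Delta_k^2\Big\}.
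$$

*Step 2: the working responses.* Condition on the first subsample, and suppose that the event in Lemma 1(ii) holds for all components. Let $\mathcal F_t$ be generated by $(\mathbf Z_i,Y_i,\mathbf Z'_i)$, $i\le t$.

All functions in (3) are $\mathcal F_{t-1}$-measurable, with components bounded by $B$. Hence

$$
|U_k^{t,r}|+B\le a^{-1}\{|q_1(u,Y_t)|+(p+3)B\},\qquad u=[f_+^{t,r-1}(\mathbf Z_t)].
$$

By (A1), every smoother satisfies (B.1).

Fix $(t,r)$, write $f=f^{t,r-1}$, and define

$$
Q_{t,r}(h)=F'(f)(h-f)+\frac a2\|h-f\|_\oplus^2 .
$$

Insert (4), expand the square, and use the independence of $\mathbf Z_t$ and $\mathbf Z'_t$. For any $\mathcal F_{t-1}$-measurable tuple $h$, this gives

$$
\frac a2\sum_k\mathrm E\big(\{U_k^{t,r}-h_k(Z_{tk})\}^2\mid\mathcal F_{t-1}\big)=Q_{t,r}(h)+\text{a term not depending on }h. \tag{B.6}
$$

Let $f^*$ be the tuple of components of some $\eta\in\mathcal G(N)$, so that $F(f^*)=\mathcal R(\eta)$. Sum Lemma 2 over its pieces and use (B.6). For each $r$, we obtain

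$$
\frac1m\sum_t\mathrm E\{Q_{t,r}(h^{t,r})-Q_{t,r}(f^*)\}\le\epsilon_N:=Ca\omega\frac{N\Lambda_n}{n}. \tag{B.7}
$$

*Step 3: contraction over stages.* The upper and lower bounds in (B.5) give, respectively,

$$
F(f^{t,r})\le F(f^{t,r-1})+\gamma Q_{t,r}(h^{t,r}),\qquad
Q_{t,r}(f^*)\le F(f^*)-F(f^{t,r-1}). \tag{B.8}
$$

Put $F_r=m^{-1}\sum_t\mathrm EF(f^{t,r})$. By (B.7) and (B.8),

$$
F_r\le(1-\gamma)F_{r-1}+\gamma\{\mathcal R(\eta)+\epsilon_N\},
$$

and therefore

$$
F_r\le(1-\gamma)^rF(0)+\mathcal R(\eta)+\epsilon_N. \tag{B.9}
$$

We have $(1-\gamma)^{r_n}\le1/n$ and $a\omega\le C\kappa(p+1)^3$. By convexity, $\mathrm EF(\widehat f)\le F_{r_n}$.

The excluded event for the first subsample has probability at most $(p+1)m^{-2}$, and $F(\widehat f)\le C(p+1)^2$ always. Thus, unconditionally, $\mathrm EF(\widehat f)\le\mathcal O_n$ for a suitable $C_0$. This proves the first assertion.

Under (1), the true tuple $f^\circ$ satisfies $F(f^\circ)=0$ and $F'(f^\circ)=0$. By (B.5), for every $f$,

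$$
\|f-f^\circ\|_\oplus^2\le 2F(f)/a, \tag{B.10}
$$

which proves the second assertion. ∎

Without (A3), $F$ is still convex. The second inequality in (B.8) then holds with the extra term $(a/2)\|f^*-f\|_\oplus^2\le2a(p+1)B^2$. This justifies the statement in Section 4.2.

### B.4. Proof of Theorem 2

Condition as in Step 2 of Section B.3. Let $\beta_0=\sum_k\beta_{0k}(X_k)$, and define

$$
\Phi(h)=\mathrm E\Big\{1(\mathbf S\in\Gamma)\int_{\eta_0(\mathbf Z)}^{h(\mathbf S)+\beta_0}\bar\psi(u,\mathbf Z)\,du\Big\}.
$$

In the norm $\|\cdot\|_\Gamma$, this functional is $c_1$-strongly convex and $c_2$-smooth. Its minimum is zero and is attained at $\alpha_0$. Inequality (B.10) with $f=0$ shows that $\|\alpha_0\|$, and hence $\Phi(0)$, is bounded by a constant.

Fix $(t,r)$, and now write $f=f_0^{t,r-1}$ and $h=h_0^{t,r}$. Set

$$
\zeta=\bar\psi(f_+^{t,r-1},\mathbf Z)-\bar\psi(f+\beta_0,\mathbf Z).
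$$

If $p=0$, then $\zeta=0$. Otherwise (A4) and (B.10) give

$$
\|\zeta\|_\Gamma^2\le C\,\mathrm P(\mathbf S\in\Gamma)F(f^{t,r-1}).
$$

The $k=0$ term of (B.6), restricted to $\Gamma$, corresponds to the functional

$$
Q^\Gamma(w)=\Phi'(f)(w-f)+\langle\zeta,w-f\rangle_\Gamma+\frac a2\|w-f\|_\Gamma^2 .
$$

By Lemma 2, the average over $t$ of $\mathrm E\{Q^\Gamma(h)-Q^\Gamma(\alpha)\}$ is at most $CN_\Gamma\Lambda_n/n$.

Since $c_2\gamma\le a/2$, smoothness and Young's inequality give

$$
\begin{aligned}
\Phi(f_0^{t,r})&\le\Phi(f)+\gamma\Big\{\Phi'(f)(h-f)+\frac a4\|h-f\|_\Gamma^2\Big\}\\
&\le\Phi(f)+\gamma\big\{Q^\Gamma(h)+\|\zeta\|_\Gamma^2/a\big\}.
\end{aligned}
$$

Since $a\le c_1/2$, Young's inequality and strong convexity give

$$
Q^\Gamma(\alpha)\le\Phi(\alpha)-\Phi(f)+\|\zeta\|_\Gamma^2/(2a).
$$

Thus $\Phi_r=m^{-1}\sum_t\mathrm E\Phi(f_0^{t,r})$ satisfies

$$
\Phi_r\le(1-\gamma)\Phi_{r-1}+\gamma\Big\{\Phi(\alpha)+\frac{CN_\Gamma\Lambda_n}{n}+C\,1(p\ge1)\mathrm P(\mathbf S\in\Gamma)F_{r-1}\Big\}.
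$$

By (B.9), $F_{r-1}\le C(1-\gamma)^{r-1}+\mathcal O_n$. Iterate up to $r_n$. The geometrically decaying terms contribute at most

$$
C(1+\gamma r_n)(1-\gamma)^{r_n-1}\le C(\log n)/n.
$$

Convexity of $\Phi$ and its two quadratic bounds now give the stated inequality. The excluded event adds at most $Cm^{-2}$. ∎

### B.5. Proof of Theorem 3

Consider the compact dictionary of a component of dimension $e$. By the cutting theorem and Lemma 1(i), all hierarchies and their lists of sample points can be built in $O\{m^e(\log m)^{J+1}\}$ operations.

To list the regions containing a point $z$, start at the root. Whenever $z$ lies in an undecided set $A\cap K(\sigma')$, test it against the boundedly many children of $\sigma'$. Whenever it lies in a region of depth less than $J$, enter that region's hierarchy. The cost is proportional to the number of members of $\mathcal N$ that contain $z$.

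By Lemma 1(i) and (ii),

$$
\mathrm E\sum_{A\in\mathcal N}P(A)\le Cm^{e-1}(\log m)^{J+1},\qquad
\mathrm E\sum_{A\in\mathcal N}P(A)^2\le Cm^{D-2}(\log m)^{J+2}. \tag{B.11}
$$

For the second bound, use $(1+\nu)^2\le(1+\nu)^e$ when $e=D$, and $P(A)^2\le P(A)$ when $e=1$. The exceptional event contributes at most $Cm^{e-2}(\log m)^J$ to either expectation.

Each visited member of the dictionary requires a bounded number of operations. Fitting one smoother therefore has expected cost $O\{m^e(\log m)^{J+1}\}$. There are $(p+1)r_n\le C\kappa(p+1)^3\log n$ smoothers, which proves the first bound.

For evaluation, (3) gives

$$
\widehat f_k(z)=\sum_{r=1}^{r_n}\gamma(1-\gamma)^{r_n-r}\,\frac1m\sum_{t=1}^mh_k^{t,r}(z).
$$

During fitting, store the successive states of each $A$ together with their update times. To evaluate the inner average, collect the updates of the sets containing $z$ and group them by time. Then sweep through $t=1,\ldots,m$, adjusting the numerator and denominator in (2).

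Given the dictionary, the expected cost of this sweep is

$$
O\Big\{m+\sum_{A\in\mathcal N}P(A)+m\sum_{A\in\mathcal N}P(A)^2\Big\}.
$$

The second bound follows from (B.11).

For the full dictionaries, examine all $O(m^{DJ})$ members at every time. ∎

### B.6. Proof of Corollary 1

Superimpose on $\partial\Omega$ a square grid of mesh $h$, where $1/h$ is an integer. A boundary segment of length $l$ crosses $O(1+l/h)$ grid lines. The resulting planar graph has $O(h^{-2}+L/h+v)$ vertices. It extends to a triangulation of the square with the same order of faces.

Every relatively open face that meets $\Omega$ lies in $\Omega$, is convex, and has diameter at most $\sqrt2h$. Taylor's theorem on each such face gives a uniform approximation to $\alpha_0$ with error $Ch^s$.

Likewise, $O(1/h')$ intervals approximate each $\beta_{0k}$ with error $C(h')^{s'}$. Centering at most doubles this error. If $h$ and $h'$ are below a fixed constant, the approximating components and their sum are bounded by $B$. Since $\mathcal R(\eta)\le c_2\|\eta-\eta_0\|^2/2$,

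$$
\mathcal O_n\le C\big\{h^{2s}+(h')^{2s'}+(h^{-2}+L/h+v+1/h')\epsilon\big\}.
$$

Take

$$
h\asymp\max\{\epsilon^{1/(2s+2)},(L\epsilon)^{1/(2s+1)}\},\qquad h'\asymp\epsilon^{1/(2s'+1)}.
$$

If either exceeds the fixed constant, the claim is immediate because the errors are bounded. ∎

### B.7. Proof of Proposition 1

Let $j=\lfloor(N-1)/2\rfloor$, and cut the cube into $M=\lceil n/\log n\rceil$ equal parallel slabs. A function equal to $b\in(0,B]$ on $j$ slabs and zero elsewhere has at most $2j+1\le N$ pieces.

For large $n$ we have $j\le M/4$. There is then a family of $j$-element sets of slabs whose pairwise symmetric differences have size at least $j/2$, and whose log-cardinality is at least $c'j\log(M/j)$ for a universal $c'>0$ (Massart 2007, Lemma 4.10). For large $n$, this last quantity is at least $(c'\delta/2)j\log n$.

The corresponding functions have squared distances at least $b^2j/(2M)$. The Kullback–Leibler divergences between their sampling laws are at most $nb^2j/M\le b^2j\log n$. For a sufficiently small constant $b$, Fano's inequality gives the result. ∎
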